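\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\lambda_{\min}(P_\Sigma)}

\title{\LARGE \bf A short proof of corrected guarantees for a stochastic output-feedback MPC scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mark and Liu state that their stochastic output-feedback MPC scheme for distributed systems is recursively feasible, meets its chance constraints in closed loop and obeys an average cost bound. We show that this theorem cannot be proved as stated. The chance constraints can fail, already for one subsystem, and the cost bound can fail when its constant is formed with the least Lipschitz constant of the value function. We then give a short proof of a corrected theorem. It keeps the control law and the design assumptions, starts from zero error, and needs only independent zero-mean noise of finite variance. The chance constraints hold once the covariance bounds in the tightening are enlarged. For a Lipschitz value function and a block diagonal Lyapunov matrix, the average cost is at most the larger of the original constant and an explicit term linear in the noise covariance. Both results follow from one pathwise identity.
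\end{abstract}

\section{Introduction}
With unbounded noise, a Model Predictive Control (MPC) problem initialized at the current state estimate may be infeasible. The scheme of Mark and Liu \cite{ML} resets its nominal state to the estimate whenever this is feasible, and otherwise continues from the previous prediction. The resets make the error dynamics nonlinear, which is the main difficulty in the analysis.

\subsection*{Related work}
Initialization with two modes goes back to \cite{Farina}. For state feedback, Hewing and Zeilinger \cite{HZ} proved closed-loop chance constraint satisfaction by conditioning on the mode and using unimodality to compare predictions made at successive times. K\"ohler and Zeilinger \cite{KZ} extended this to interpolated initial states. For that setting with Gaussian noise, Schl\"uter and Allg\"ower \cite{SA} use the fact that re-initialization does not increase the error variance. This idea is the closest precursor of our argument. Cost bounds through a Lipschitz constant appear in \cite{Lorenzen,HZ}, and we use that device too.

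In \cite{ML} the argument of \cite{HZ} is transferred to output feedback. The transfer applies Anderson's inequality to two errors that, like the mode, depend on the same past noise. The cost argument there bounds the nominal cost, whereas the theorem concerns the true cost. The output-feedback scheme of \cite{Muntwiler} has a short analysis because it never resets. We know of no later proof or correction of the theorem in \cite{ML}. All our references to it concern the arXiv version.

\subsection*{Contribution}
We do not prove \cite[Thm.~1]{ML} at its stated strength, because it is false. We give two counterexamples and prove a corrected version, Theorem~\ref{thm}. Its chance constraint part uses a larger tightening, and its cost part has one additional term. The proof rests on the observation that the predicted error passes entirely into either the next error or the jump of the nominal state. It uses no unimodality, no conditioning on modes and no comparison of predictions made at different times.

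\subsection*{Outline}
Section~II fixes the setting. Section~III describes the controller and states the results, and Section~IV contains the counterexamples. The results are proved in the appendix.

\section{Preliminaries}
\subsection{Notations}
Inequalities between symmetric matrices refer to the semidefinite order. We write $\|x\|_P^2=x^\top Px$, $\rho(\cdot)$ for the spectral radius and $\ominus$ for the Pontryagin difference. For subsystem $i$, $S_{ii}$ is the diagonal block of $S$ and $K_i$ is the block row of $K$. We use Young's inequality: for vectors $a,b$ and $0<\lambda<1$,
\begin{equation}
(a+b)(a+b)^\top\le \frac{aa^\top}{\lambda}+\frac{bb^\top}{1-\lambda}. \label{young}
\end{equation}

\subsection{Problem description}
Stacking $M$ subsystems with $x_i\in\mathbb{R}^{n_i}$, $u_i\in\mathbb{R}^{m_i}$ gives
\begin{align*}
x(k+1)&=Ax(k)+Bu(k)+w(k),\\
y(k)&=Cx(k)+d(k).
\end{align*}
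The sequences $w$ and $d$ are i.i.d., independent of each other and of zero mean, with covariances $\Sigma^W$ and $\Sigma^D$. In \cite{ML} they are also central convex unimodal (CCU), meaning that their laws lie in the closed convex hull of the uniform laws on symmetric convex bodies. Our counterexamples have this property, but our proofs do not need it.

For polytopes $\mathbb{X}_i,\mathbb{U}_i$ with the origin in their interior and levels $p_{i,x},p_{i,u}\in(0,1)$, we require for all $i$ and $k\ge0$
\begin{equation}
\Pr(x_i(k)\in\mathbb{X}_i)\ge p_{i,x},\quad \Pr(u_i(k)\in\mathbb{U}_i)\ge p_{i,u}. \label{cc}
\end{equation}
Assumptions \ref{a1}--\ref{a4} below are those of \cite{ML}.

\begin{assum}\label{a1}
The pair $(A,C)$ is observable. A neighbor-to-neighbor gain $K$ and a block diagonal gain $L$ are given such that $A_K=A+BK$ and $A_L=A-LC$ have spectral radius less than one.
\end{assum}

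\section{Distributed output-feedback SMPC}
Let $z(k)$ and $v(k)$ be the nominal state and input. The observer and the control law are
\begin{align*}
\hat x(k+1)&=A\hat x(k)+Bu(k)+L(y(k)-C\hat x(k)),\\
u(k)&=v(k)+K(\hat x(k)-z(k)).
\end{align*}
As in \cite{ML}, we start from $x(0)=\hat x(0)=z(0)$.

\subsection{Error dynamics}
Put $\tx=x-\hat x$, $e=\hat x-z$ and $\xi=(\tx,e)$. Then $x=z+\delta x$ and $u=v+\delta u$, with $\delta x=\tx+e$ and $\delta u=Ke$. Let $z^+(k)=Az(k)+Bv(k)$ be the nominal prediction and $\eta(k)=\hat x(k+1)-z^+(k)$ the predicted error. With $\omega=(w,d)$ and $\Omega=\diag(\Sigma^W,\Sigma^D)$, substitution gives
\begin{gather}
(\tx(k+1),\eta(k))=\Psi\xi(k)+\Gamma\omega(k), \label{dyn}\\
\Psi=\begin{bmatrix}A_L&0\\ LC&A_K\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}I&-L\\0&L\end{bmatrix}. \nonumber
\end{gather}
The vector $\omega(k)$ is independent of $\xi(k)$. We also write $\nu=C\tx+d$, so that $\eta=A_Ke+L\nu$.

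\subsection{Constraint tightening}
Given matrices $\Sigma_i^X,\Sigma_i^U>0$, define the ellipsoids
\begin{align*}
\mathcal{R}_i^X&=\{a: a^\top(\Sigma_i^X)^{-1}a\le n_i/(1-p_{i,x})\},\\
\mathcal{R}_i^U&=\{a: a^\top(\Sigma_i^U)^{-1}a\le m_i/(1-p_{i,u})\},
\end{align*}
and let $\bar{\mathcal{R}}_i^X,\bar{\mathcal{R}}_i^U$ be their bounding boxes. The tightened sets are $\mathbb{Z}=\prod_i(\mathbb{X}_i\ominus\bar{\mathcal{R}}_i^X)$ and $\mathbb{V}=\prod_i(\mathbb{U}_i\ominus\bar{\mathcal{R}}_i^U)$.

For $M=1$, the choice in \cite{ML} is $\Sigma^X=S+G$ and $\Sigma^U=KGK^\top$, where $\Sigma_f=\diag(S,G)>0$ has least Frobenius norm subject to
\begin{equation}
\Sigma_f\ge\Psi\Sigma_f\Psi^\top+\Gamma\Omega\Gamma^\top. \label{old}
\end{equation}
For $M>1$, it imposes this inequality subsystem by subsystem. We use instead $S,G>0$ and $\lambda\in(0,1)$ with
\begin{subequations}\label{new}
\begin{align}
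S&\ge A_LSA_L^\top+\Sigma^W+L\Sigma^DL^\top, \label{newS}\\
G&\ge \frac{A_KGA_K^\top}{\lambda}+\frac{LCSC^\top L^\top}{1-\lambda}+L\Sigma^DL^\top. \label{newG}
\end{align}
\end{subequations}
Under Assumption~\ref{a1}, these two Lyapunov inequalities can be solved in turn for every $\lambda\in(\rho(A_K)^2,1)$.

\begin{remark}
Conditions \eqref{new} are global. For block diagonal $S,G,\Sigma^W,\Sigma^D$, local sufficient conditions follow from
\[
\Phi S\Phi^\top\le\diag_i\Big(\sum\nolimits_j\chi_j\Phi_{ij}S_{jj}\Phi_{ij}^\top\Big),
\]
where $\chi_j$ counts the nonzero blocks in block column $j$ of $\Phi$. This is the Cauchy--Schwarz inequality, and it applies to each of $A_L$, $A_K$ and $LC$. Like the local conditions of \cite{ML}, the resulting ones need not be solvable.
\end{remark}

\subsection{MPC optimization problem}
Let $l(z,v)=\|z\|_Q^2+\|v\|_R^2$ and $V_f(z)=\|z\|_P^2$, with block diagonal $Q,P\ge0$ and $R>0$. Define
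\begin{align}
J^*(z)=\min\ & V_f(z_N)+\sum_{t=0}^{N-1}l(z_t,v_t) \label{mpc}\\
\text{s.t. }& z_0=z,\quad z_{t+1}=Az_t+Bv_t,\quad z_N\in\mathbb{Z}_f,\nonumber\\
&(z_t,v_t)\in\mathbb{Z}\times\mathbb{V},\quad t=0,\dots,N-1,\nonumber
\end{align}
and let $\Xi$ be the set of $z$ for which \eqref{mpc} is feasible.\footnote{In \cite{ML} the last constraint is printed for $t\ge1$, but the proof uses $t=0$ too. With the printed range, a nonempty $\Xi$ is unbounded whenever $B\ne0$, contrary to Assumption~\ref{a3}: one can add to $(z_0,v_0)$ any multiple of a pair with $Az+Bv=0$ and $z\neq0$.} The input $v(k)$ is the optimal $v_0$ for $z=z(k)$.

\begin{assum}\label{a2}
Every $z\in\mathbb{Z}_f$ satisfies $(z,Kz)\in\mathbb{Z}\times\mathbb{V}$, $A_Kz\in\mathbb{Z}_f$ and $V_f(A_Kz)\le V_f(z)-l(z,Kz)$.
\end{assum}
\begin{assum}\label{a3}
$\Xi$ is bounded.
\end{assum}
\begin{assum}\label{a4}
The solver returns the exact minimizer of \eqref{mpc}.
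\end{assum}

\subsection*{Initial condition}
The controller sets $z(k+1)=\hat x(k+1)$ if $\hat x(k+1)\in\Xi$ (Mode~1), and $z(k+1)=z^+(k)$ otherwise (Mode~2).

\subsection{Main result}
As in \cite{ML}, the cost bound presupposes a Lipschitz constant $\beta$ of $J^*$ on $\Xi$. For a polytopic $\mathbb{Z}_f$ one exists, since $J^*$ is then continuous and piecewise quadratic on the bounded polyhedron $\Xi$ \cite{Bemporad}. Let $P_\Sigma>0$ and $\epsilon>0$ satisfy $\Psi^\top P_\Sigma\Psi\le P_\Sigma-\epsilon I$, and put
\begin{gather*}
T=\tr(\Gamma^\top P_\Sigma\Gamma\Omega),\qquad c=\beta\sqrt{2T/\lmin},\\
\bar J=\limsup_{r\to\infty}\frac1r\sum_{k=0}^{r}\E\, l(x(k),u(k)).
\end{gather*}
Theorem~1 of \cite{ML} asserts recursive feasibility, \eqref{cc} with the tightening based on \eqref{old}, and $\bar J\le c$ (written with a limit).

One can always take $P_\Sigma=\diag(P_1,P_2)$: choose strict Lyapunov matrices for $A_L$ and $A_K$ and scale up the first. Let $\kappa$ be the largest eigenvalue of the form $\xi\mapsto l(\tx+e,Ke)$.

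\begin{theorem}\label{thm}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and that $x(0)=\hat x(0)=z(0)\in\Xi$.
\begin{enumerate}
\item[(i)] Problem \eqref{mpc} is feasible at every time.
\item[(ii)] If $S,G$ satisfy \eqref{new} and, for all $i$,
\[
\Sigma_i^X\ge2(S_{ii}+G_{ii}),\qquad \Sigma_i^U\ge K_iGK_i^\top,
\]
then \eqref{cc} holds in closed loop.
\item[(iii)] If $J^*$ is $\beta$-Lipschitz on $\Xi$ and $P_\Sigma=\diag(P_1,P_2)$, then
\[
\bar J\le\max\{c,\ 7\kappa T/\epsilon\}.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (iii) hold for any tightening, including that of \cite{ML}. Part (iii) gives the original bound $\bar J\le c$ whenever $\beta\ge5\kappa\sqrt{T\lmin}/\epsilon$. For fixed $\beta>0$ this covers all sufficiently small noise. It also proves the original bound if ``a Lipschitz constant'' is read as allowing $\beta$ to be enlarged.

Alternatively, one can keep \eqref{old} and rescale its solution. This takes a longer argument, which Theorem~\ref{thm} does not use.

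\begin{proposition}\label{prop}
Under the standing hypotheses of Theorem~\ref{thm}, let $\diag(S,G)>0$ satisfy the global inequality \eqref{old}. Choose an integer $\ell\ge0$ with $A_K^{2^\ell}G(A_K^{2^\ell})^\top\le G/4$, and put $\mu=1+4(\ell+1)^2$. If $\Sigma_i^X\ge\mu(S_{ii}+G_{ii})$ and $\Sigma_i^U\ge\mu K_iGK_i^\top$ for all $i$, then \eqref{cc} holds in closed loop.
\end{proposition}

For $M=1$ these are $\mu$ times the matrices of \cite{ML}. The second example below shows that no absolute constant can replace $\mu$.

\section{Counterexamples}
Both examples have $M=1$, $x(0)=0$, $d=0$, CCU process noise and $\mathbb{Z}_f=\{0\}$. They satisfy Assumptions \ref{a1}--\ref{a4} and use the tightening of \cite{ML}. We prescribe $\mathbb{Z}$ and $\mathbb{V}$, and obtain $\mathbb{X}$ and $\mathbb{U}$ by adding the boxes to them.

\subsection*{The cost bound}
Take $A=B=C=L=Q=R=1$, $K=-1$, $N=1$, standard normal $w$ and $\mathbb{Z}=\mathbb{V}=[-b,b]$. Then $J^*(z)=2z^2$ on $\Xi=[-b,b]$, so $\beta=4b$ is a Lipschitz constant. With $P_\Sigma=\diag(2,1)$ and $\epsilon=1$ we get $T=2$ and $c=8b$. But $\E\,x(k+1)^2\ge\E\,w(k)^2=1$ for every $k$. Hence $\bar J>c$ for $b<1/8$. Any other fixed $P_\Sigma$ fails for small $b$ as well.

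\subsection*{The chance constraints}
Here the resets discard the negative terms of a sum and keep the positive ones. The noise is modeled on Menshov's construction for orthogonal series \cite{Menshov}.

\emph{System.} Let the state dimension be $n=3q$ and put $\alpha=1/(4n)$. Let $F$ be the shift $Fx=([x]_2,\dots,[x]_n,0)$, and set
\begin{gather*}
B=(0,\dots,0,1)^\top,\qquad C=(1,0,\dots,0),\\
A=F+\alpha BC,\qquad L=\alpha B,\qquad K=\alpha(1,\dots,1).
\end{gather*}
Then $(A,C)$ is observable and $A_L=F$. The matrix $A_K$ is a nonnegative companion matrix whose last row sums to $(n+1)\alpha\le1/2$, so it is stable.

\emph{Noise.} Let $H$ be the $n\times n$ matrix with zero diagonal and $[H]_{j,a}=1/(j-a)$ for $j\ne a$. Hilbert's inequality states that $\|H\|\le\pi$ \cite{MV}. Draw $w$ as follows.
\begin{itemize}
\item With probability $1/n$, it is $\theta$ times column $a$ of $H$, where $\theta\in[-1,1]$ and $a\in\{1,\dots,n\}$ are independent and uniform.
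\item With probability $1/n$, it is centered Gaussian with covariance $(4I-HH^\top/3)/n$.
\item Otherwise it is zero.
\end{itemize}
This mixture is CCU, and $\Sigma^W=4I/n^2$.

\emph{Tightening.} Consider the stationary solution of $\xi(k+1)=\Psi\xi(k)+\Gamma\omega(k)$. The entry $[\tx(k)]_j$ is the sum of the uncorrelated scalars $[w(s)]_t$ with $t\ge j$ and $s+t=k+j-1$. Thus $\nu=[\tx]_1$ is white with variance $4/n$, and $\tx(k)$ is uncorrelated with earlier values of $\nu$, hence with $e(k)$.

The stationary covariance is therefore block diagonal. It is positive definite, since $\Sigma^W>0$ and $(A_K,L)$ is controllable. Every solution of \eqref{old} dominates it, so it equals $\Sigma_f$.

Summing $[e(k+1)]_n=\alpha[e(k)]_1+\delta u(k)+\alpha\nu(k)$ over $n$ consecutive times and multiplying by $\alpha$ gives
\begin{align*}
\delta u(k+1)={}&\alpha\,\delta u(k-n+1)+\alpha\sum_{t=0}^{n-1}\delta u(k-t)\\
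&+\alpha^2\sum_{t=0}^{n-1}\nu(k-t).
\end{align*}
The standard deviation $\sigma$ of $\delta u$ thus obeys $\sigma\le\sigma/2+2\alpha^2$, so $\sigma\le4\alpha^2$. For $p_u=0.999$, the interval $\mathcal{R}^U$ has radius $\sigma\sqrt{1000}<127\alpha^2$.

\emph{Controller.} Take $N=n$, $\mathbb{Z}=[-\alpha,0]^n$, $\mathbb{V}=[0,\alpha^2]$ and any weights. The terminal constraint forces $v_t=-\alpha[z_t]_1$. Hence $\Xi=\mathbb{Z}$, $z^+(k)=Fz(k)$ and $v(k)\ge0$. The input constraint is violated whenever $Ke(k)>128\alpha^2$.

\emph{Violation.} Consider the event that exactly one of $w(0),\dots,w(n-1)$ is nonzero, that it occurs at a time $s<q$, and that it is of the first kind with $a\le q$ and $\theta\ge1/2$. Its probability is
\[
\tfrac1{36}(1-2/n)^{n-1}\longrightarrow\tfrac1{36}\exp(-2)>0.003 .
\]
On this event, $\nu(k)\in[-1,0]$ for $k\le s+a$, and $\nu(k)=\theta/(k-s-a)$ for $s+a<k<n$. Recall that
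\[
\hat x(k+1)=Fz(k)+A_Ke(k)+\alpha\nu(k)B .
\]
For $k\le s+a$, induction shows that $e(k)=0$ and $\hat x(k+1)\in\mathbb{Z}$, so Mode~1 applies. For $s+a<k<n$, induction shows that $e(k)\ge0$ entrywise and $[\hat x(k+1)]_n>0$. So Mode~2 applies, and $e(k+1)\ge Fe(k)+\alpha\nu(k)B$ entrywise. There are at least $q$ and fewer than $n$ such steps, so no contribution is shifted out, and
\[
Ke(n)\ge\alpha^2\theta\sum_{j=1}^{q}\frac1j\ge\frac{\alpha^2}{2}\ln q .
\]
For large $q$ this exceeds $128\alpha^2$. Then $\Pr(u(n)\in\mathbb{U})<0.997<p_u$, contradicting \eqref{cc}. Since $\ln q$ is unbounded, the same happens if $\Sigma_f$ is multiplied by any fixed constant.

\section{Conclusion}
Of the three assertions in \cite[Thm.~1]{ML}, recursive feasibility holds as stated and the other two need correction. With the tightening \eqref{new} and the cost bound of Theorem~\ref{thm}(iii), both reduce to elementary second-moment estimates.

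\subsection*{Outlook}
Our second example concerns the input constraint and uses non-Gaussian noise in very high dimension. We have not decided whether the unscaled tightening from \eqref{old} suffices for Gaussian noise, or for the state constraints alone.

\appendix
\subsection{Proof of Theorem \ref{thm}}
Let $\Delta(k)=z(k+1)-z^+(k)$ be the jump of the nominal state. The pair $(e(k+1),\Delta(k))$ equals $(0,\eta(k))$ in Mode~1 and $(\eta(k),0)$ in Mode~2. Hence, on every sample path,
\begin{equation}
e(k+1)e(k+1)^\top+\Delta(k)\Delta(k)^\top=\eta(k)\eta(k)^\top. \label{key}
\end{equation}
By \eqref{dyn}, \eqref{key} and induction, all errors have finite second moments.

\textbf{Part 1: Recursive feasibility.}
If $z(k)\in\Xi$, drop the first optimal input and append $Kz_N$. By Assumption~\ref{a2}, this sequence is feasible from $z^+(k)$, and
\begin{equation}
J^*(z^+(k))\le J^*(z(k))-l(z(k),v(k)). \label{dec}
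\end{equation}
So $z(k+1)\in\Xi$ in both modes, which proves (i).

\textbf{Part 2: Chance constraints.}
Since $\tx(0)=0$, \eqref{dyn} and \eqref{newS} give $\E\,\tx\tx^\top\le S$ at all times. Suppose that $\E\,e(k)e(k)^\top\le G$, as is true for $k=0$. In $\eta=(A_Ke+LC\tx)+Ld$, the last term has zero mean and is independent of the rest. So \eqref{key}, \eqref{young} and \eqref{newG} give
\[
\E\,e(k+1)e(k+1)^\top\le\E\,\eta(k)\eta(k)^\top\le G .
\]
Thus at all times $\E\,\delta u_i\delta u_i^\top\le\Sigma_i^U$ and, by \eqref{young} with $\lambda=1/2$, $\E\,\delta x_i\delta x_i^\top\le\Sigma_i^X$. Because $z(k)\in\mathbb{Z}$, Markov's inequality yields
\begin{align*}
\Pr(x_i\notin\mathbb{X}_i)&\le\Pr(\delta x_i\notin\mathcal{R}_i^X)\\
&\le\frac{1-p_{i,x}}{n_i}\,\E\big(\delta x_i^\top(\Sigma_i^X)^{-1}\delta x_i\big)\le1-p_{i,x}.
\end{align*}
The same estimate applies to $u_i$, since $v(k)\in\mathbb{V}$. This proves (ii).

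\textbf{Part 3: Average cost.}
As $P_\Sigma$ is block diagonal, \eqref{dyn} and \eqref{key} give
\[
\|\xi(k+1)\|_{P_\Sigma}^2+\|\Delta(k)\|_{P_2}^2=\|\Psi\xi(k)+\Gamma\omega(k)\|_{P_\Sigma}^2 .
\]
The right side has expectation at most $\E\|\xi(k)\|_{P_\Sigma}^2-\epsilon\E\|\xi(k)\|^2+T$. Write $\langle f\rangle=\frac1r\sum_{k<r}\E f(k)$. Telescoping from $\xi(0)=0$,
\[
\lmin\langle\|\Delta\|^2\rangle+\epsilon\langle\|\xi\|^2\rangle\le T .
\]
Choose $s\in[0,1]$ with $\epsilon\langle\|\xi\|^2\rangle=sT$. Next, telescope \eqref{dec} together with $J^*(z(k+1))\le J^*(z^+(k))+\beta\|\Delta(k)\|$, and use $J^*\ge0$ and Cauchy--Schwarz:
\[
\langle l(z,v)\rangle-\frac{J^*(z(0))}{r}\le\beta\langle\|\Delta\|^2\rangle^{1/2}\le\frac{c}{\sqrt2}\sqrt{1-s}.
\]
By \eqref{young} with $\lambda=1/\sqrt2$, we have $l(x,u)\le\sqrt2\,l(z,v)+\frac72\kappa\|\xi\|^2$. Since $\sqrt{1-s}\le1-s/2$,
\[
\langle l(x,u)\rangle\le\frac{\sqrt2J^*(z(0))}{r}+\Big(1-\frac s2\Big)c+\frac s2\cdot\frac{7\kappa T}{\epsilon}.
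\]
The last two terms sum to at most $\max\{c,7\kappa T/\epsilon\}$. Letting $r\to\infty$ proves (iii). \qed

\subsection{Proof of Proposition \ref{prop}}
We use the dyadic method of Rademacher and Menshov \cite{Rademacher,Menshov}; see \cite{Serfling} for dependent summands. The upper left block of \eqref{old} is \eqref{newS}, so $\E\,\tx\tx^\top\le S$. Fix $k$ and a vector $h$. Put
\[
Y_j=h^\top A_K^jL\nu(k-1-j),\qquad g_j=h^\top A_K^jG(A_K^j)^\top h,
\]
with $Y_j=0$ for $j\ge k$. By the lower right block of \eqref{old}, $g_j$ is nonincreasing.

For $a\le b\le k$, run $\xi\mapsto\Psi\xi+\Gamma\omega$ from time $k-b$, starting at $(\tx(k-b),\zeta)$, where $\zeta$ is an independent centered vector with covariance $G$. By \eqref{old}, the second moment stays below $\diag(S,G)$. At time $k-a$, the second block multiplied by $h^\top A_K^a$ equals $h^\top A_K^b\zeta+\sum_{a\le j<b}Y_j$. Hence
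\begin{equation}
\E\Big(\sum\nolimits_{a\le j<b}Y_j\Big)^2\le g_a-g_b, \label{seg}
\end{equation}
and by monotonicity this holds for all $0\le a\le b$.

Now $h^\top e(k)=\sum_{j<\tau}Y_j$, where $\tau$ is the time since the last reset, counting time $0$ as a reset. Cut the indices into consecutive blocks of length $2^\ell$, numbered $t=0,1,\dots$. An initial segment of block $t$ is a disjoint union of dyadic intervals, at most one of each of the $\ell+1$ lengths.

For a fixed length, bound the largest squared interval sum in block $t$ by the total of all of them. By \eqref{seg}, its expectation is at most $g_{t2^\ell}\le4^{-t}g_0$. Minkowski's inequality over lengths and blocks gives $\E(h^\top e(k))^2\le4(\ell+1)^2h^\top Gh$. Consequently
\begin{align*}
\E(h^\top\delta x)^2&\le\big(\|h\|_S+2(\ell+1)\|h\|_G\big)^2\\
&\le\mu\,h^\top(S+G)h .
\end{align*}
So $\E\,\delta x_i\delta x_i^\top\le\Sigma_i^X$ and $\E\,\delta u_i\delta u_i^\top\le\Sigma_i^U$, and Markov's inequality concludes as in Part~2. \qed

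\end{document}
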